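\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\title{A short proof of the minimax theorems for lower semicontinuous functions in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sufficient and the necessary conditions for the minimax equality obtained by Bednarczuk and Syga for lower semicontinuous functions on a Hilbert space. Sufficiency reduces to separation in the plane. For necessity we construct a single concave quadratic which touches a given function from below and stays above a given level on a bounded set.
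\end{abstract}

\section{Introduction}

Consider a function $a:X\times Y\to\bar\R:=\R\cup\{+\infty\}$ on a product of nonempty sets, and put
$$
a_*:=\sup_{y\in Y}\inf_{x\in X}a(x,y),\qquad a^*:=\inf_{x\in X}\sup_{y\in Y}a(x,y).
$$
One always has $a_*\le a^*$, and the \emph{minimax equality} is the statement that $a_*=a^*$. For the classical results on this equality see \cite{simons}.

The main result of Bednarczuk and Syga \cite{BS} concerns functions which are lower semicontinuous and quadratically minorized in a Hilbert space variable $x$. It consists of a sufficient condition \cite[Theorem 6.1]{BS} and a necessary condition \cite[Theorem 6.3]{BS} for the minimax equality. We prove both directly, and we also obtain their convex counterpart \cite[Theorem 6.4]{BS}. Statements of \cite{BS} are numbered as in the arXiv version.

We first fix the terminology. For a real normed space $X$, let $\Phi_{lsc}$ be the class of functions
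$$
\varphi(x)=-b\|x\|^2+\langle\ell,x\rangle+c,\qquad b\ge0,\quad \ell\in X^*,\quad c\in\R,
$$
and let $\Phi_{conv}$ be the subclass with $b=0$. All these functions are concave and continuous. Let $\Phi$ be either class and let $f:X\to\bar\R$. We write $\supp(f):=\{\varphi\in\Phi:\varphi\le f\}$ and $[f<\alpha]:=\{x\in X:f(x)<\alpha\}$, and similarly for other level sets. The function $f$ is \emph{proper} if $\dom(f):=[f<+\infty]$ is nonempty. It is \emph{$\Phi$-convex} if it is the pointwise supremum of $\supp(f)$ (see \cite{rubinov}), and in that case it is lower semicontinuous.

\begin{definition}[\cite{BS14,BS}]
Functions $\varphi_1,\varphi_2\in\Phi_{lsc}$ have the \emph{intersection property on $Z\subset X$ at the level $\alpha\in\R$} if
$$
Z\cap[\varphi_1<\alpha]\cap[\varphi_2<\alpha]=\emptyset.
$$
\end{definition}

In \cite{BS} sufficiency is deduced from a general minimax theorem for $\Phi$-convex functions \cite{sygaopt,sygaconv}, which is also the basis of the later papers \cite{BS20,sygaglobal}. That theorem is proved by a connectedness argument for another form of the intersection property, and a separate result \cite[Proposition 4]{BS14} identifies the two forms in $\Phi_{lsc}$. Necessity is obtained in three stages. Two minorants are raised to $\varepsilon$-subgradients. These are turned into subgradients by a theorem of Br\o ndsted--Rockafellar type, derived from the Borwein--Preiss variational principle \cite{BP}. Finally, the changes in all their coefficients are estimated (see \cite[Theorems 3.2, 4.2 and 4.5]{BS}).

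We use none of these results. The main simplification is that one subgradient is enough, so that we can take $\varphi_1=\varphi_2$. This subgradient can be built directly from almost minimizers, and a bound on its values can be read off from its formula. The iteration which builds it is due to Borwein and Preiss \cite{BP}. In the case needed here it takes a few lines, and we give it in full.

Section 2 specifies the notion of subgradient. Sections 3 and 4 each contain one proposition, for sufficiency and for necessity respectively. The minimax theorems are deduced in Section 5.

\section{$\Phi$-subgradients}

A \emph{$\Phi$-subgradient} of $f$ at $z\in\dom(f)$ is a minorant from $\Phi$ which touches $f$ at $z$:
\begin{equation}\label{sub}
\partial_\Phi f(z):=\{\varphi\in\supp(f):\varphi(z)=f(z)\}.
\end{equation}
This is formula (2.1) of \cite{BS} with $\varepsilon=0$, and it is the form in which subgradients enter the proofs of the minimax theorems there.

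\begin{remark}
Subgradients are first introduced in \cite{BS} by the inequality $\varphi(x)-\varphi(z)\le f(x)-f(z)$, $x\in X$. Every element of \eqref{sub} satisfies it, so our necessary conditions hold under either reading. However, the inequality leaves the additive constant in $\varphi$ free, and for sufficiency this constant has to be fixed. Indeed, let $X=Y=\R$, and let $a(x,y)=xy$ for $x=\pm1$ and $a(x,y)=+\infty$ otherwise. Every constant $\varphi$, however large, satisfies the inequality for $f=a(\cdot,0)$ and $z=1$, and yet $a_*=0$ and $a^*=+\infty$.
\end{remark}

\section{The intersection property on the whole space}

The conclusion of the next proposition is known from \cite[Lemma 2.3]{sygaconv} combined with \cite[Proposition 4]{BS14}. The direct proof below uses a dichotomy noted without proof in \cite[Remark 6.2]{BS}, followed by the usual separation argument for theorems of the alternative \cite{FGH}.

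\begin{proposition}\label{mix}
Let $X$ be a normed space. If $\varphi_1,\varphi_2\in\Phi_{lsc}$ have the intersection property on $X$ at the level $\alpha$, then $t_1\varphi_1+t_2\varphi_2\ge\alpha$ on $X$ for some $t_1,t_2\ge0$ with $t_1+t_2=1$.
\end{proposition}

\begin{proof}
Suppose that one of the functions, say $\varphi_1$, is not affine. Then outside some ball we have $\varphi_1<\alpha$, and therefore $\varphi_2\ge\alpha$. Every point of $X$ is the midpoint of two points outside this ball, so $\varphi_2\ge\alpha$ on $X$ by concavity. Take $(t_1,t_2)=(0,1)$.

If both functions are affine, then $\{(\varphi_1(x),\varphi_2(x)):x\in X\}$ is a convex subset of $\R^2$ which misses the quadrant $(-\infty,\alpha)^2$. A separating line gives $(t_1,t_2)\ne(0,0)$ such that
$$
t_1\varphi_1(x)+t_2\varphi_2(x)\ge t_1s_1+t_2s_2\qquad\text{for all }x\in X\text{ and }s_1,s_2<\alpha.
$$
Letting $s_i\to-\infty$ shows that $t_i\ge0$. Normalize so that $t_1+t_2=1$, and let $s_1,s_2\to\alpha$.
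\end{proof}

\section{$\Phi_{lsc}$-subgradients on bounded sets}

The following proposition takes the place of Sections 3 and 4 of \cite{BS} in the proof of necessity.

\begin{proposition}\label{touch}
Let $X$ be a Hilbert space and let $f:X\to\bar\R$ be proper and lower semicontinuous. For every real $\alpha<\inf f$ and every bounded set $Z\subset X$ there exist $z\in\dom(f)$ and $\varphi\in\partial_{\Phi_{lsc}}f(z)$ such that $\varphi\ge\alpha$ on $Z$.
\end{proposition}

\begin{proof}
Put $\delta:=(\inf f-\alpha)/36$. Choose $x_0$ with $f(x_0)\le\inf f+\delta$, and then $r>0$ with $\|x-x_0\|\le r$ for all $x\in Z$. For $n=1,2,\dots$ define successively
$$
q_n(x):=\frac{2\delta}{r^2}\sum_{k=0}^{n-1}2^{-k}\|x-x_k\|^2
$$
and choose any $x_n\in\dom(f)$ such that
\begin{equation}\label{almost}
f(x_n)+q_n(x_n)\le f(x)+q_n(x)+8^{-n}\delta\qquad\text{for all }x\in X.
\end{equation}
This is possible because $f+q_n$ is proper and bounded below. With $q_0:=0$, \eqref{almost} also holds for $n=0$.

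Add \eqref{almost} for the index $n$ at $x=x_{n+1}$ to \eqref{almost} for the index $n+1$ at $x=x_n$. The values of $f$ and $q_n$ cancel, leaving
$$
\frac{2\delta}{r^2}\,2^{-n}\|x_{n+1}-x_n\|^2\le2\cdot8^{-n}\delta,
\qquad\text{that is,}\qquad \|x_{n+1}-x_n\|\le2^{-n}r.
$$
Hence $(x_n)$ converges to some $z\in X$, and $\|x_n-x_0\|\le2r$ for all $n$. It follows that $q_n$ converges uniformly on bounded sets to
$$
q(x):=\frac{2\delta}{r^2}\sum_{k=0}^{\infty}2^{-k}\|x-x_k\|^2,
$$
and expanding the squares shows that $-q\in\Phi_{lsc}$. Since $f$ is lower semicontinuous, letting $n\to\infty$ in \eqref{almost} gives
$$
f(z)+q(z)\le f(x)+q(x)\qquad\text{for all }x\in X.
$$
Thus $z\in\dom(f)$ and $\varphi:=f(z)+q(z)-q$ belongs to $\partial_{\Phi_{lsc}}f(z)$. If $x\in Z$, then $\|x-x_k\|\le3r$ for all $k$, so $q(x)\le36\delta$ and $\varphi(x)\ge\inf f-36\delta=\alpha$.
\end{proof}

\begin{remark}
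The quadratic $q$ need not be centred at $z$. The variational principle is quoted in \cite[Theorem 4.1]{BS} with a quadratic centred at the minimizer. That form is too strong, since for $f(x)=e^x$ it would give $f'(z)=0$. See \cite[Theorem 1]{KPS} for the usual statement. The proof above depends on neither form.
\end{remark}

The next example shows that an appeal to completeness cannot be avoided.

\begin{example}
Let $X$ be the space of finitely supported sequences $x=(\xi_k)_{k\ge1}$ with the inner product of $\ell^2$, and let $f(x):=\sum_k|\xi_k-2^{-k}|$. This function is finite, nonnegative, convex and lower semicontinuous. Fix $z\in X$, and let $e_k$ denote the unit vectors. For all large $k$ we have $f(z+te_k)=f(z)-t$ whenever $|t|<2^{-k}$. Any $\varphi\in\partial_{\Phi_{lsc}}f(z)$ would therefore satisfy $\langle\varphi'(z),e_k\rangle=-1$ for all large $k$, which is impossible for a bounded linear functional. So $f$ has no $\Phi_{lsc}$-subgradient at any point.
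\end{example}

\section{Main results}

We begin with the sufficient condition. By \eqref{sub}, the following theorem contains \cite[Theorem 6.1]{BS}.

\begin{theorem}\label{suff}
Let $X$ be a normed space, let $Y$ be a real vector space, and let $a:X\times Y\to\bar\R$ be concave in $y$. Suppose that for every real $\alpha<a^*$ there are $y_1,y_2\in Y$ and $\varphi_1,\varphi_2\in\Phi_{lsc}$ with $\varphi_i\le a(\cdot,y_i)$ (for instance, $\Phi_{lsc}$-subgradients of $a(\cdot,y_i)$) which have the intersection property on $X$ at the level $\alpha$. Then $a_*=a^*$.
\end{theorem}

\begin{proof}
Fix $\alpha<a^*$ and take $t_1,t_2$ from Proposition \ref{mix}. By concavity,
$$
a(x,t_1y_1+t_2y_2)\ge t_1\varphi_1(x)+t_2\varphi_2(x)\ge\alpha\qquad\text{for all }x\in X.
$$
Thus $a_*\ge\alpha$ for every real $\alpha<a^*$, and so $a_*\ge a^*$.
\end{proof}

The necessary condition is \cite[Theorem 6.3]{BS}, to which we add the last assertion below.

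\begin{theorem}\label{nec}
Let $X$ be a Hilbert space and $Y$ a nonempty set. Let $a:X\times Y\to\bar\R$ be such that each $a(\cdot,y)$ is proper and $\Phi_{lsc}$-convex, and suppose that $a_*=a^*$. Then for every real $\alpha<a^*$ and every bounded set $Z\subset X$ there are $y_i\in Y$, $x_i\in\dom(a(\cdot,y_i))$ and $\varphi_i\in\partial_{\Phi_{lsc}}a(\cdot,y_i)(x_i)$, $i=1,2$, such that $\varphi_1,\varphi_2$ have the intersection property on $Z$ at the level $\alpha$.

Moreover, one can take $(y_1,x_1,\varphi_1)=(y_2,x_2,\varphi_2)$, with $y_1$ independent of $Z$.
\end{theorem}

\begin{proof}
Since $\alpha<a_*$, there is $\bar y\in Y$ with $\inf_x a(x,\bar y)>\alpha$. Proposition \ref{touch} gives $z$ and $\varphi\in\partial_{\Phi_{lsc}}a(\cdot,\bar y)(z)$ with $Z\cap[\varphi<\alpha]=\emptyset$. Take $(y_i,x_i,\varphi_i):=(\bar y,z,\varphi)$ for $i=1,2$.
\end{proof}

A single subgradient also suffices in the convex case, where it can be taken constant. This gives \cite[Theorem 6.4]{BS} without the normal cone calculus of \cite[Section 5]{BS}, and with lower semicontinuity in place of continuity.

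\begin{theorem}\label{conv}
Let $X$ be a reflexive Banach space and $Y$ a real vector space. Let $a:X\times Y\to\bar\R$ be proper, convex and lower semicontinuous in $x$, and concave in $y$. Suppose that $a_*=\inf_x a(x,\bar y)$ for some $\bar y\in Y$, and that $[a(\cdot,\tilde y)\le\gamma]$ is bounded for some $\tilde y\in Y$ and some real $\gamma>a_*$. Then the following are equivalent:
\begin{itemize}
\item[(i)] for every real $\alpha<a^*$ there are $y_i\in Y$, $x_i\in\dom(a(\cdot,y_i))$ and $\varphi_i\in\partial_{\Phi_{conv}}a(\cdot,y_i)(x_i)$, $i=1,2$, such that $\varphi_1,\varphi_2$ have the intersection property on $X$ at the level $\alpha$;
\item[(ii)] $a_*=a^*$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. This is a case of Theorem \ref{suff}.

$(ii)\Rightarrow(i)$. We may assume that $a^*>-\infty$, since otherwise $(i)$ is vacuous. The function $h:=\sup_y a(\cdot,y)$ is convex and lower semicontinuous, hence weakly lower semicontinuous, and $\inf h=a^*<\gamma$. The set $[h\le\gamma]\subset[a(\cdot,\tilde y)\le\gamma]$ is nonempty, closed, convex and bounded, hence weakly compact. So $h$ attains its infimum at some $z$, and
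$$
a_*\le a(z,\bar y)\le h(z)=a^*=a_*.
$$
Therefore the constant function $a^*$ belongs to $\partial_{\Phi_{conv}}a(\cdot,\bar y)(z)$. Take it as both $\varphi_1$ and $\varphi_2$.
\end{proof}

\begin{remark}
The remaining theorem of \cite[Section 6]{BS}, Theorem 6.5, restates the general minimax theorem of \cite{sygaconv} in terms of $\varepsilon$-subgradients, understood as $\varphi\in\supp(f)$ with $f(z)\le\varphi(z)+\varepsilon$. For $\Phi_{lsc}$ and $\Phi_{conv}$, the classes for which \cite{BS} defines the intersection property, it is immediate from the above. Sufficiency is Theorem \ref{suff}. For necessity, choose $\bar y$ as in the proof of Theorem \ref{nec}; the constant $\inf_x a(x,\bar y)>\alpha$ is an $\varepsilon$-subgradient of $a(\cdot,\bar y)$ at every $\varepsilon$-minimizer. Other classes $\Phi$ require the more general intersection property of \cite{BS14,sygaconv} and are not considered here.
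\end{remark}

\end{document}
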